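# Why are isolated relaxed controls abnormal? A direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palladino and Vinter proved that an admissible relaxed process with no admissible ordinary process uniformly close to it satisfies the Maximum Principle with zero cost multiplier. Their setting allows dynamics that are measurable in time, Lipschitz in the state and continuous in the control, compact control sets, a closed endpoint set, and a state constraint that is upper semicontinuous and Lipschitz in the state. Their proof applies the nonsmooth state-constrained Maximum Principle to a sequence of perturbed problems. We prove the theorem under the same hypotheses without using any Maximum Principle. Ekeland's principle is applied to a single residual, a minimax argument supplies the state constraint multiplier, and the costate is given by a formula. The Maximum Principle follows as a corollary. An example shows that the companion theorem, on minimizers that are not relaxed minimizers, needs a correction. We prove it with a subdifferential that is closed up in the control variable, and in its original form when this closure changes nothing.

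## 1. Introduction

Our subject is the problem

$$
(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. on }[0,1],\\ (x(0),x(1))\in C,\end{cases}
$$

where $x(t)\in\mathbb R^n$, $U(t)\subset\mathbb R^M$, and $C\subset\mathbb R^n\times\mathbb R^n$ is closed. A *control* is a measurable selector of $U$. A *process* $(x,u)$ is a control together with an absolutely continuous solution of the differential equation. It is *admissible* if it meets the remaining constraints. An admissible process is a *strong local minimizer* if no admissible process with a uniformly close trajectory costs less.

When the velocity sets are not convex, minimizers may fail to exist, and one turns to *relaxed processes* $(x,\{\alpha^j,u^j\}_{j=0}^J)$. Here the $u^j$ are controls, the $\alpha^j$ are nonnegative measurable weights with sum one, and

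$$
\dot x(t)=\sum_{j=0}^J\alpha^j(t)f(t,x(t),u^j(t))\quad\text{a.e.}
$$

It is customary to take $J=n$, but we allow any finite $J$. Ordinary processes correspond to $J=0$. Admissibility and strong local minimality are defined for relaxed processes in the same way.

Relaxation can lower the infimum cost, because the ordinary trajectories that approximate a relaxed one may all violate the constraints. Following [11], we call an admissible relaxed process with trajectory $\bar x$ *isolated* if some uniform neighborhood of $\bar x$ contains no trajectory of an admissible ordinary process. Palladino and Vinter [13] connect such gaps with *abnormal* multipliers, those with zero cost multiplier, in two ways.

**Type A.** A strong local minimizer that is not a relaxed strong local minimizer has abnormal multipliers, for an adjoint inclusion averaged over the control set.

**Type B.** An admissible relaxed process that is cheaper, by a fixed margin, than all nearby admissible ordinary processes has abnormal multipliers.

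Both are deduced from their main theorem [13, Thm. 3.3], which says that *isolated processes are abnormal*, also in the presence of state constraints.

Relations of this kind originate with Warga [17, 18, 19], who used approximating cones to reachable sets. That approach was continued by Kaśkosz [9] and by Palladino and Rampazzo [12], and it leads to differently formulated conditions when the data are nonsmooth. The proof in [13] approximates the relaxed process by the Relaxation Theorem and perturbs it by Ekeland's principle. It then applies the nonsmooth state-constrained Maximum Principle to an augmented problem, distinguishing two cases, and passes to the limit. Fusco and Motta [7] carry this scheme over to more general extensions. In both papers the deepest step is the quoted Maximum Principle, which has a long proof of its own [16].

We give a proof in which this step is absent. We let the state argument of $f$ vary independently of the trajectory, so that

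$$
x(t)=a+\int_0^tf(s,y(s),u(s))\,ds ,
$$

and treat $x=y$ as one more constraint. The violations of all constraints are collected in one residual. Isolation says that the residual does not vanish near $\bar x$, and rapid switching of controls makes it arbitrarily small. At a point given by Ekeland's principle, the normalized violations are the multipliers. In particular, $\dot p$ is a multiple of $x-y$.

No differential equation is solved or linearized, and neither the Relaxation Theorem nor Gronwall's inequality is used. There is one application of Ekeland's principle, one of the minimax theorem, and one passage to the limit in the multipliers. Under the hypotheses of [13], recalled below as (H1)–(H3), we obtain:

- the main theorem and the Type B relation (Theorems 3.3 and 3.2(b));
- the Maximum Principle itself, as a corollary (Theorems 3.1(a) and 3.2(a));
- the Type A relation, with a subdifferential closed up in the control variable (Theorem 3.1(b)).

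The last statement differs from the one in [13], which is false under these hypotheses alone (Section 4). The two agree if, for instance, $\nabla_xf$ is continuous in $(x,u)$.

The ingredients have known sources. Decoupling the state by a quadratic penalty is an idea of Clarke [4], and related penalties appear in proofs of the nonsmooth Maximum Principle [5, 16]. Ekeland's principle with a distance penalty and diffuse variations is used for smooth state-constrained problems in [10] and [2]. From [13] we take the use of Ekeland's principle at a switching control, the labelling of controls by vertices of a simplex, and the reduction of Type A to isolated processes. Our contribution is to combine these devices in one residual, so that no intermediate optimality theorem is needed.

*Notation.* $\mathbb B$ is the closed unit ball and $d_C$ the Euclidean distance to $C$. We write $\|\cdot\|$ for the supremum norm of a function and for the mass of a nonnegative measure. $N_C$ and $\partial$ are the limiting normal cone and subdifferential [14], and $\partial^c=\operatorname{co}\partial$ is Clarke's gradient of a Lipschitz function. Theorems are numbered to match their counterparts in [13].

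## 2. Infimum Gaps and Abnormal Multipliers

The following hypotheses refer to a given trajectory $\bar x$.

**(H1)** $f(\cdot,x,u)$ is Lebesgue measurable, $f(t,\cdot,\cdot)$ is continuous, and $U$ is measurable with compact values.

**(H2)** There are $\varepsilon_0>0$ and $k\in L^1$ such that, for a.e. $t$, all $x,x'\in\bar x(t)+\varepsilon_0\mathbb B$ and all $u\in U(t)$,

$$
|f(t,x,u)|\le k(t),\qquad |f(t,x,u)-f(t,x',u)|\le k(t)|x-x'|.
$$

Put $H(t,x,p,u)=p\cdot f(t,x,u)$. Given an admissible relaxed process $(\bar x,\{\bar\alpha^j,\bar u^j\})$, we consider these conditions on $p\in W^{1,1}$ and $\lambda\ge0$:

(i) $\|p\|+\lambda\ne0$;

(ii) $-\dot p(t)\in\sum_j\bar\alpha^j(t)\,\partial^c_xH(t,\bar x(t),p(t),\bar u^j(t))$ a.e.;

(iii) $(p(0),-p(1))\in\lambda\,\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$;

(iv) for a.e. $t$, each $\bar u^j(t)$ with $\bar\alpha^j(t)>0$ maximizes $H(t,\bar x(t),p(t),\cdot)$ over $U(t)$.

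When $\lambda=0$ the term involving $g$ is omitted. For the Type A relation we also need

$$
\bar\partial_xH(t,x,p,u):=\{\lim\gamma_i:\ \gamma_i\in\partial_x^cH(t,x_i,p,u_i),\ x_i\to x,\ u_i\to u,\ u_i\in U(t)\}.
$$

**Theorem 2.1.** *Let $(\bar x,\bar u)$ be a strong local minimizer for $(P)$. Assume (H1) and (H2), and let $g$ be Lipschitz near $(\bar x(0),\bar x(1))$.*

*(a) Conditions (i)–(iv) hold for some $(p,\lambda)$.*

*(b) If $(\bar x,\bar u)$ is not a relaxed strong local minimizer, then some $p$ satisfies (i), (iii) and (iv) with $\lambda=0$, together with*

$$
\text{(ii)}'\qquad-\dot p(t)\in\operatorname{co}\bigcup_{u\in U(t)}\bar\partial_xH(t,\bar x(t),p(t),u)\quad\text{a.e.}
$$

**Comment.** In [13], (ii)′ is written with $\partial_x$ in place of $\bar\partial_x$. The two inclusions coincide if, for a.e. $t$, we have $\bar\partial_xH=\partial^c_xH$ at $\bar x(t)$ for all $p$ and all $u\in U(t)$. This holds when $U(t)$ is finite, and when $\nabla_xf(t,\cdot,\cdot)$ exists and is continuous.

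**Theorem 2.2.** *Let $(\bar x,\{\bar\alpha^j,\bar u^j\})$ be an admissible relaxed process for $(P)$, and assume (H1) and (H2).*

*(a) Let $g$ be Lipschitz near $(\bar x(0),\bar x(1))$. Suppose that no admissible ordinary process in some uniform neighborhood of $\bar x$ has lower cost, as is the case for a relaxed strong local minimizer. Then (i)–(iv) hold for some $(p,\lambda)$.*

*(b) Let $g$ be continuous near $(\bar x(0),\bar x(1))$. Suppose that there are $\epsilon,\delta>0$ such that*

$$
g(x(0),x(1))\ge g(\bar x(0),\bar x(1))+\delta
$$

*for all admissible processes with $\|x-\bar x\|\le\epsilon$. Then (i)–(iv) hold with $\lambda=0$.*

**Comments.**

1. The proviso $\bar\alpha^j(t)>0$ in (iv) is not written in [13], but it is what their equation (16) establishes. It is needed because a control of weight zero can be altered freely.
2. For smooth data without state constraints, a result like (a) under this weak minimality assumption appears in [1].

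## 3. Adding a State Constraint

Let $(S)$ be problem $(P)$ with the further requirement

$$
h(t,x(t))\le0\quad\text{for all }t\in[0,1],
$$

which now forms part of admissibility. We assume:

**(H3)** On the tube $\{(t,x):|x-\bar x(t)|\le\varepsilon_0\}$, the function $h$ is upper semicontinuous, and Lipschitz in $x$ with a constant $k_h$ independent of $t$.

Recall the hybrid subdifferential

$$
\partial_x^>h(t,x):=\operatorname{co}\{\lim\nabla_xh(t_i,z_i):\ (t_i,z_i)\to(t,x),\ h(t_i,z_i)>0\}.
$$

The multipliers now include a nonnegative Borel measure $\mu$ on $[0,1]$ and a $\mu$-integrable function $m$. With

$$
q(t):=p(t)+\int_{[0,t]}m\,d\mu ,
$$

the conditions become:

(i) $\|p\|+\|\mu\|+\lambda\ne0$;

(ii) $-\dot p(t)\in\sum_j\bar\alpha^j(t)\,\partial^c_xH(t,\bar x(t),q(t),\bar u^j(t))$ a.e.;

(iii) $(p(0),-q(1))\in\lambda\,\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$;

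(iv) for a.e. $t$, each $\bar u^j(t)$ with $\bar\alpha^j(t)>0$ maximizes $H(t,\bar x(t),q(t),\cdot)$ over $U(t)$;

(v) $m(t)\in\partial^>_xh(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a strong local minimizer for $(S)$. Assume (H1)–(H3), and let $g$ be Lipschitz near $(\bar x(0),\bar x(1))$.*

*(a) Conditions (i)–(v) hold for some $(p,\mu,m,\lambda)$.*

*(b) If $(\bar x,\bar u)$ is not a relaxed strong local minimizer, then some $(p,\mu,m)$ satisfies (i) and (iii)–(v) with $\lambda=0$, together with*

$$
\text{(ii)}'\qquad-\dot p(t)\in\operatorname{co}\bigcup_{u\in U(t)}\bar\partial_xH(t,\bar x(t),q(t),u)\quad\text{a.e.}
$$

**Theorem 3.2.** *Take an admissible relaxed process for $(S)$ and assume (H1)–(H3).*

*(a) Under the assumptions of Theorem 2.2(a), read for $(S)$, conditions (i)–(v) hold for some $(p,\mu,m,\lambda)$.*

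*(b) Under the assumptions of Theorem 2.2(b), read for $(S)$, they hold with $\lambda=0$.*

All of these results come from the main theorem.

**Theorem 3.3.** *Let $(\bar x,\{\bar\alpha^j,\bar u^j\})$ be an isolated admissible relaxed process for $(S)$, and assume (H1)–(H3). Then (i)–(v) hold for some $(p,\mu,m)$ with $\lambda=0$.*

Theorem 3.2(b) is immediate from this. By continuity of $g$, trajectories sufficiently close to $\bar x$ cost less than $g(\bar x(0),\bar x(1))+\delta$, so the process is isolated. The theorems of Section 2 are the case $h\equiv-1$, in which (v) forces $\mu=0$.

## 4. An Example

We modify the example in [13, §4] by adding a control $u$ and the term $\theta(s,u)=\min\{s,|s-u|\}$:

$$
\begin{cases}\text{Minimize }-x_1(1)\ \text{ subject to}\\ \dot x_1=0,\quad\dot x_2=x_1v,\quad\dot x_3=x_2^2+\theta(x_1,u),\\ (u,v)\in[0,1]\times\{-1,1\},\quad x_2(0)=x_3(0)=x_3(1)=0.\end{cases}
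$$

Hypotheses (H1) and (H2) hold. No admissible process has $x_1\equiv s>0$. Indeed, $\theta(s,u)\ge0$ would force $x_2\equiv0$, whereas $|\dot x_2|=s$. Thus $\bar x\equiv0$, with control $(1,1)$, is a minimizer.

It is not a relaxed strong local minimizer. For $0<s\le1$, the controls $(s,1)$ and $(s,-1)$ with equal weights generate the admissible relaxed trajectory $(s,0,0)$, of cost $-s$.

**The Type B relation.** These relaxed processes are isolated, and $p\equiv(0,0,-1)$ is an abnormal multiplier for each. Every abnormal multiplier has $p_2\equiv0$ and $p_3\neq0$. Hence a third control $(0,1)$ of weight zero would not give $H$ the same value as the other two. This shows that the proviso in (iv) is needed.

**The Type A relation.** For each fixed $u\in[0,1]$ we have $\theta(s,u)=s$ near $s=0$. Therefore

$$
\partial_xH(t,0,p,(u,v))=\{(p_2v+p_3,\,0,\,0)\}.
$$

Suppose that $p$ satisfies (iii) with $\lambda=0$, and (ii)′ with $\partial_x$ in place of $\bar\partial_x$. Then $p_2$ and $p_3$ are constant, and $p_1(0)=p_1(1)=p_2(1)=0$. So $p_2\equiv0$ and $-\dot p_1=p_3$, which gives $p\equiv0$.

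Consequently Theorems 2.1(b) and 3.1(b) of [13] fail as stated. Their proof passes to the limit in $\bigcup_u\partial_xH$, and this multifunction of $x$ need not have closed graph. Our version is satisfied by $p\equiv(0,0,-1)$, since $0\in\partial^c_s\theta(s,u)$ at $u=s>0$.

The union over $u$ cannot be dropped either, even for polynomial data. With $\theta(s,u)=su$, the same process is a minimizer but not a relaxed strong local minimizer (mix the controls $(0,\pm1)$). For $\lambda=0$, the ordinary adjoint equation along $(1,1)$ again gives $p\equiv0$.

## 5. Proofs

### 5.1. Tools

Besides standard measure theory, including measurable selection and disintegration, the proof of Theorem 3.3 uses three general facts.

**Ekeland's principle [6].** Let $\Psi$ be a lower semicontinuous function from a complete metric space to $[0,\infty]$, with $\Psi(w^0)\le\epsilon^2$. Then some $w$ satisfies $d(w,w^0)\le\epsilon$, $\Psi(w)\le\epsilon^2$, and $\Psi(w')\ge\Psi(w)-\epsilon d(w',w)$ for all $w'$.

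**The minimax theorem [15].** Let $Z$ and $\Pi$ be nonempty convex subsets of Hausdorff topological vector spaces, with $\Pi$ compact. Let $\phi(z,\pi)$ be separately continuous, convex in $z$ and affine in $\pi$. If $\max_\pi\phi(z,\pi)\ge0$ for each $z$, then a single $\pi$ satisfies $\phi(z,\pi)\ge0$ for all $z$.

**Calculus of Lipschitz functions [3, Ch. 2].** Let $\varphi$ be $L$-Lipschitz on an open ball. Then $\partial^c\varphi(z)$ is a compact convex subset of $L\mathbb B$, with support function

$$
e\mapsto\limsup_{z'\to z,\ s\downarrow0}\frac{\varphi(z'+se)-\varphi(z')}s .
$$

The graph of $\partial^c\varphi$ is closed. We have $\partial^c(\varphi+\psi)\subset\partial^c\varphi+\partial^c\psi$ for Lipschitz $\psi$, with equality if $\psi$ is $C^1$. Finally, $\varphi(z')-\varphi(z)$ is at most the supremum of $\nabla\varphi\cdot(z'-z)$ over the points of differentiability in the ball.

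We also need two classical lemmas. Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^{J+1}$.

**Lemma 5.1 (switching).** *Given weights $\alpha=(\alpha^0,\dots,\alpha^J)$, there are step functions $\chi_l:[0,1]\to\{\mathbf e_0,\dots,\mathbf e_J\}$ such that, for every $\phi\in L^1$ and every $j$,*

$$
\int_0^t(\chi_l^j-\alpha^j)\phi\,ds\to0\quad\text{uniformly in }t,\text{ as }l\to\infty.
$$

*Proof.* Cut $[0,1]$ into $l$ equal intervals $I$. Cut each $I$ into pieces of lengths $\int_I\alpha^j$, and put $\chi_l=\mathbf e_j$ on the $j$th piece. If $\phi$ is the indicator of an interval, the integral is at most $2/l$ in modulus. The general case follows because step functions are dense in $L^1$ and $|\chi^j_l-\alpha^j|\le1$. ∎

**Lemma 5.2 (weak limits).** *Suppose that $\phi_i\to\phi$ weakly in $L^1$ and that the $|\phi_i|$ have a common integrable bound. Then, for a.e. $t$, $\phi(t)$ lies in the convex hull of the cluster points of $\{\phi_i(t)\}$.*

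*Proof.* Fatou's lemma, applied on arbitrary measurable sets, gives $e\cdot\phi(t)\le\limsup_i e\cdot\phi_i(t)$ a.e., for all rational vectors $e$. The right side is the support function of the compact set of cluster points. ∎

### 5.2. Proof of Theorem 3.3

Only the data near $\bar x$ matter. Composing $f(t,\cdot,u)$ and $h(t,\cdot)$ with the projection onto $\bar x(t)+\varepsilon_0\mathbb B$, we may assume that (H2) and (H3) hold for all $x\in\mathbb R^n$. Enlarging $k$, we may assume that $k\ge1$ and $|f|\le k/2$.

Steps 1–4 will also serve for Theorem 3.1(b). We therefore carry them out for any sequence of isolated admissible relaxed processes whose trajectories $\hat x_i$ converge uniformly to $\bar x$. For Theorem 3.3 the sequence is constant.

**Step 1. The residual.** Consider triples $w=(a,y,u)$, where $a\in\mathbb R^n$, $y$ is measurable with $\int k|y|<\infty$, and $u$ is a control. They form a complete metric space under

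$$
d(w,w')=|a-a'|+\int_0^1k\,\big(|y-y'|+1_{\{u\ne u'\}}\big)\,dt .
$$

Define

$$
x_w(t)=a+\int_0^tf(s,y(s),u(s))\,ds,\qquad\Phi(x)=\max\Big\{0,\ \max_{t}h(t,x(t))\Big\},
$$

$$
\Psi(w)=\Big(\int_0^1k|x_w-y|^2dt+d_C(x_w(0),x_w(1))^2+\Phi(x_w)^2\Big)^{1/2}.
$$

We have $\|x_w-x_{w'}\|\le d(w,w')$, and $\Phi$ is $k_h$-Lipschitz. So $\Psi$ is lower semicontinuous, by Fatou's lemma. If $\Psi(w)=0$, then $(x_w,u)$ is an admissible process.

Choose $\epsilon_i\in(0,2^{-i})$ such that no admissible process lies within $2\epsilon_i$ of $\hat x_i$. Apply Lemma 5.1 to the weights of the $i$th relaxed process, and denote by $\chi_i$ the resulting function for an index $l\ge i$. Let $v_i$ be the control that agrees with the $j$th control of that process wherever $\chi_i=\mathbf e_j$. For $l$ large, the triple $w_i^0=(\hat x_i(0),\hat x_i,v_i)$ satisfies

$$
\|x_{w_i^0}-\hat x_i\|\le\epsilon_i,\qquad\Psi(w^0_i)\le\epsilon_i^2 .
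$$

Until Step 4 we fix $i$ and suppress it. Ekeland's principle gives $w=(a,y,u)$ with $d(w,w^0)\le\epsilon$. Write $x=x_w$ and $\rho=\Psi(w)$. Since $\|x-\hat x\|\le2\epsilon$, isolation gives $0<\rho\le\epsilon^2$. For all $w'$,

$$
\frac{\Psi(w')^2-\rho^2}{2\rho}\ \ge\ \Psi(w')-\rho\ \ge\ -\epsilon\,d(w',w).\tag{1}
$$

Let $c$ be a point of $C$ nearest to $(x(0),x(1))$, and normalize the three violations:

$$
r=\frac{k(x-y)}\rho,\qquad\zeta=(\zeta^0,\zeta^1)=\frac{(x(0),x(1))-c}\rho,\qquad\sigma=\frac{\Phi(x)}\rho .
$$

Then $\zeta\in N_C(c)$, and

$$
\int_0^1\frac{|r|^2}k\,dt+|\zeta|^2+\sigma^2=1.\tag{2}
$$

**Step 2. The state constraint multiplier.** Let $G\subset[0,1]\times k_h\mathbb B$ be the closure of

$$
\{(t,\nabla_xh(t,z)):\ |z-x(t)|<\epsilon,\ h(t,z)>0,\ \nabla_xh(t,z)\text{ exists}\}.
$$

Let $\Pi$ be the set of nonnegative measures of mass $\sigma$ carried by $G$. It is convex and weak\* compact. We claim that $\Pi\neq\emptyset$ and that, for every continuous $\xi$,

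$$
\limsup_{s\downarrow0}\frac{\Phi(x+s\xi)^2-\Phi(x)^2}{2\rho s}\le\max_{\pi\in\Pi}\int\gamma\cdot\xi(t)\,d\pi(t,\gamma).\tag{3}
$$

If $\Phi(x)=0$, then $\Pi=\{0\}$ and both sides vanish. Otherwise, choose $R\in(0,\epsilon)$ with $3k_hR<\Phi(x)$. For $s\|\xi\|<R$, let $\tau$ maximize $h(\cdot,x(\cdot)+s\xi(\cdot))$. Then $h(\tau,\cdot)>0$ on $x(\tau)+R\mathbb B$. Hence $G\ne\emptyset$, and the mean value inequality on this ball gives

$$
\Phi(x+s\xi)\le\Phi(x)+s\max_{(t,\gamma)\in G}\gamma\cdot\xi(t).
$$

Squaring yields (3).

Now take a variation $w'=(a+b,\,y+\eta,\,u')$, with $b\in\mathbb R^n$, $\eta\in L^\infty$ and $u'$ a control. Associate with it the pair

$$
\xi=x_{w'}-x,\qquad\ell=\int_0^1\Big(-r\cdot\eta+\frac k\rho|\eta|^2+\epsilon k\big(|\eta|+1_{\{u'\ne u\}}\big)\Big)dt .
$$

Expand the squares in (1), using $|\xi-\eta|^2\le2|\xi|^2+2|\eta|^2$ and $d_C\le|\cdot-c|$. The result is

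$$
\Lambda(\xi)+\epsilon|\xi(0)|+\ell+\frac{\Phi(x+\xi)^2-\Phi(x)^2}{2\rho}+\frac{1+\|k\|_{L^1}}\rho\|\xi\|^2\ge0,\tag{4}
$$

where

$$
\Lambda(\xi)=\int_0^1r\cdot\xi\,dt+\zeta\cdot(\xi(0),\xi(1)).
$$

Let $Z$ be the closure of the set of these pairs $(\xi,\ell)$ in $C([0,1];\mathbb R^n)\times\mathbb R$. It contains $(0,0)$, and (4) holds on it by continuity.

The set $Z$ is convex. Indeed, $\xi-b$ and $\ell$ are integrals of functions of $(t,\eta(t),u'(t))$ alone. Given two variations, take a convex combination of their vectors $b$, and switch between their functions $(\eta,u')$ as in Lemma 5.1, with the same constant weights. The resulting pairs converge to the corresponding convex combination of the two pairs.

We may therefore replace $(\xi,\ell)\in Z$ by $s(\xi,\ell)$ in (4), divide by $s$, and let $s\downarrow0$. By (3) and the minimax theorem, there is one $\pi\in\Pi$ such that

$$
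\Lambda(\xi)+\int\gamma\cdot\xi(t)\,d\pi+\epsilon|\xi(0)|+\ell\ge0\quad\text{for all }(\xi,\ell)\in Z.\tag{5}
$$

**Step 3. The costate.** Set

$$
p(t)=-\zeta^1-\int\gamma\,d\pi-\int_t^1r\,ds,\qquad q(t)=p(t)+\int_{[0,t]\times\mathbb R^n}\gamma\,d\pi .
$$

Thus $\dot p=r$ and $q(1)=-\zeta^1$. Substitute $\xi(t)=b+\int_0^t\dot\xi$ in (5) and use Fubini's theorem. For every variation we obtain

$$
(\zeta^0-p(0))\cdot b+\epsilon|b|+\int_0^1\big(H(t,y,q,u)-H(t,y+\eta,q,u')\big)\,dt+\ell\ge0.\tag{6}
$$

Varying $b$ alone gives

$$
|(p(0),-q(1))-\zeta|\le\epsilon.\tag{7}
$$

Varying $u'$ alone gives

$$
\int_0^1H(t,y,q,u')\,dt\le\int_0^1q\cdot\dot x\,dt+\epsilon\|k\|_{L^1}\quad\text{for every control }u'.\tag{8}
$$

Finally, vary $\eta$ alone, taking $\eta=-e1_E$ with $e$ a rational vector and $E$ measurable. For a.e. $t$ we find

$$
-\dot p\cdot e\le H(t,y,q,u)-H(t,y-e,q,u)+\frac k\rho|e|^2+\epsilon k|e| ,
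$$

and by continuity this holds for all $e\in\mathbb R^n$. Replace $e$ by $se$, divide by $s$, and let $s\downarrow0$. Comparison of support functions gives

$$
-\dot p(t)\in\partial^c_xH(t,y(t),q(t),u(t))+\epsilon k(t)\mathbb B\quad\text{a.e.}\tag{9}
$$

**Step 4. The limit.** We restore the index $i$. Note that $x_i\to\bar x$ uniformly and $|\dot x_i|\le k$. By (2) and Cauchy–Schwarz, $\|\dot p_i\|_{L^1}^2\le\|k\|_{L^1}$. With (2) and (7), this shows that $p_i$ and $q_i$ are uniformly bounded. By (9),

$$
\frac{|x_i-y_i|}{\rho_i}=\frac{|\dot p_i|}k\le\|q_i\|+\epsilon_i\quad\text{a.e.}\tag{10}
$$

Hence $y_i\to\bar x$ in $L^\infty$, and the $\dot p_i$ have a common integrable bound. Along a subsequence,

$$
p_i\to p\ \text{uniformly},\qquad(\dot p_i,\dot x_i)\to(\dot p,\dot{\bar x})\ \text{weakly in }L^1,\qquad\zeta_i\to\zeta,\qquad\pi_i\to\pi\ \text{weak*}.
$$

Disintegrate $\pi$. Let $\mu$ be its $t$-marginal and $m(t)$ the conditional mean of $\gamma$, and put $q(t)=p(t)+\int_{[0,t]}m\,d\mu$. Then $q_i(t)\to q(t)$ at $t=1$ and at every $t$ that is not an atom of $\mu$. We check the conditions other than (ii), with $\lambda=0$.

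*Condition (i).* Suppose that $p=0$ and $\mu=0$. Then $\sigma_i=\|\pi_i\|\to0$ and $\|q_i\|\to0$. By (7) and (10), all three terms in (2) tend to zero, which is impossible.

*Condition (iii).* We have $c_i\to(\bar x(0),\bar x(1))$, and the graph of $N_C$ is closed. So (iii) follows from (7).

*Condition (iv).* In the limit, (8) gives $\int H(t,\bar x,q,u')\le\int q\cdot\dot{\bar x}$. Choose for $u'$ a measurable pointwise maximizer of $H(t,\bar x(t),q(t),\cdot)$. The average $q\cdot\dot{\bar x}=\sum_j\bar\alpha^jH(t,\bar x,q,\bar u^j)$ never exceeds the maximum, so it equals the maximum a.e. This is (iv).

*Condition (v).* Each $(t,\gamma)\in\operatorname{supp}\pi$ is a limit of points of the sets $G_i$. It is therefore a limit of points $(t_i,\nabla_xh(t_i,z_i))$ with $z_i\to\bar x(t)$ and $h(t_i,z_i)>0$. Thus $\gamma\in\partial^>_xh(t,\bar x(t))$, and $h(t,\bar x(t))=0$ by upper semicontinuity and admissibility. Since $\partial_x^>h(t,\bar x(t))$ is compact and convex, it contains $m(t)$ for $\mu$-a.e. $t$.

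For the adjoint inclusion, we record that (9) implies

$$
-\dot p_i(t)\in\partial^c_xH(t,y_i(t),q(t),u_i(t))+k(t)\big(\epsilon_i+|q_i(t)-q(t)|\big)\mathbb B,\tag{11}
$$

and that the radius of this ball tends to zero a.e.

**Step 5. The adjoint inclusion.** Now let every term of the sequence be the given isolated process. Then $\chi_i\to\bar\alpha$ weakly in $L^1$. Also, $\operatorname{meas}\{u_i\ne v_i\}\le\epsilon_i<2^{-i}$. By Borel–Cantelli, for a.e. $t$ we have $u_i(t)=v_i(t)$ for all large $i$.

Put $\Gamma^j(t)=\partial^c_xH(t,\bar x(t),q(t),\bar u^j(t))$. By (11) and the closed graph property, all cluster points of $(-\dot p_i(t),\chi_i(t))$ lie in $\bigcup_j\Gamma^j(t)\times\{\mathbf e_j\}$. Lemma 5.2 and the convexity of each $\Gamma^j(t)$ give, for a.e. $t$,

$$
(-\dot p(t),\bar\alpha(t))=\sum_j\beta^j(\gamma^j,\mathbf e_j)
$$

with some $\gamma^j\in\Gamma^j(t)$ and convex weights $\beta^j$. The second component shows that $\beta=\bar\alpha(t)$. The first component is then (ii). ∎

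### 5.3. Proof of Theorem 3.1(b)

By assumption there are admissible relaxed trajectories $\hat x_i\to\bar x$ that cost strictly less than $\bar x$. Since $g$ is continuous and $(\bar x,\bar u)$ is a strong local minimizer, they are isolated for large $i$. Steps 1–4 give (i) and (iii)–(v) with $\lambda=0$.

Apply Lemma 5.2 to $(-\dot p_i,\dot x_i)$, where $\dot x_i=f(t,y_i,u_i)$. By (11), the compactness of $U(t)$ and the definition of $\bar\partial_x$, for a.e. $t$ we have

$$
(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\bigcup_{u\in U(t)}\bar\partial_xH(t,\bar x(t),q(t),u)\times\{f(t,\bar x(t),u)\}.\tag{12}
$$

The first component is (ii)′. ∎

### 5.4. Proof of Theorems 3.1(a) and 3.2(a)

The first is the case $J=0$ of the second. We turn minimality into isolation, using the mechanism of Section 4.

Write $\bar\omega=(\bar x(0),\bar x(1))$, and let $V$ be a closed ball about $\bar\omega$ on which $g$ is Lipschitz. Add two states and a control,

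$$
\dot z_1=\nu\in\{-1,1\},\qquad\dot z_2=z_1^2,\qquad z_2(0)=0,
$$

leaving $z_1$ free at both ends. Replace the endpoint constraint by

$$
((x(0),x(1)),z_2(1))\in D:=\{(\omega,\beta):\ \omega\in C\cap V,\ g(\omega)+\beta\le g(\bar\omega)\}.
$$

The controls $(\bar u^j,\pm1)$, with weights $\bar\alpha^j/2$, generate the admissible relaxed trajectory $(\bar x,0,0)$. This process is isolated. Indeed, every ordinary process has $z_2(1)>0$, so an admissible one would cost strictly less than $\bar x$ in the original problem.

Apply Theorem 3.3. Since $z_1\equiv0$, the costates of $z_1$ and $z_2$ are constant. The first vanishes because $z_1(0)$ is free. Call the second $-\lambda$. Conditions (i), (ii), (iv) and (v) reduce to those for $(S)$, and

$$
((p(0),-q(1)),\lambda)\in N_D(\bar\omega,0).
$$

Near $(\bar\omega,0)$, the set $D$ is a reflected translate of the epigraph of $g$ restricted to $C$. For Lipschitz $g$, every normal $(\zeta,\lambda)$ to this set satisfies $\lambda\ge0$ and $\zeta\in\lambda\,\partial g(\bar\omega)+N_C(\bar\omega)$ [14, Thm. 8.9 and Cor. 10.9]. This is (iii). ∎

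## 6. A Special Case: Control-Affine Dynamics

Inclusion (12) also gives the refinement in [13, §6], with no further limit.

**Theorem 6.1.** *In the situation of Theorem 3.1(b), let $f(t,x,u)=f_0(t,x)+A(t,x)u$. Suppose that, for a.e. $t$, $A(t,\cdot)$ is $C^1$ near $\bar x(t)$ and the matrix $A(t,\bar x(t))$ is injective. Then (i)–(v) hold with $\lambda=0$, with the unaveraged inclusion (ii).*

*Proof.* Near $\bar x(t)$ we have

$$
\partial^c_xH(t,x,q,u)=\partial^c_x\big(q\cdot f_0(t,x)\big)+\nabla_x\big(q\cdot A(t,x)u\big).
$$

Hence $\bar\partial_xH=\partial_x^cH$ at $\bar x(t)$, and the set

$$
\{(\gamma,f(t,\bar x(t),u)):\ u\in\mathbb R^M,\ \gamma\in\partial^c_xH(t,\bar x(t),q(t),u)\}
$$

is convex. By (12) it contains $(-\dot p(t),\dot{\bar x}(t))$. By injectivity, the corresponding $u$ is $\bar u(t)$. ∎

## References

[1] E. R. Avakov and G. G. Magaril-Il'yaev, *Local infimum in optimal control*, arXiv:1906.08571.

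[2] L. Bourdin, *Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle*, arXiv:1604.04051.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl., 172 (1993), 92–105.

[5] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), 324–353.

[7] G. Fusco and M. Motta, *Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints*, SIAM J. Control Optim., 60 (2022), 280–309.

[8] G. Fusco and M. Motta, *Abnormality and strict-sense minimizers that are not extended minimizers*, Mathematics, 12 (2024), 943. (Further reading on Type A relations.)

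[9] B. Kaśkosz, *Extremality, controllability, and abundant subsets of generalized control systems*, J. Optim. Theory Appl., 101 (1999), 73–108.

[10] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[11] M. Motta, F. Rampazzo and R. Vinter, *Normality and gap phenomena in optimal unbounded control*, ESAIM Control Optim. Calc. Var., 24 (2018), 1645–1673.

[12] M. Palladino and F. Rampazzo, *A geometrically based criterion to avoid infimum gaps in optimal control*, J. Differential Equations, 269 (2020); arXiv:1909.05385.

[13] M. Palladino and R. B. Vinter, *When are minimizing controls also minimizing relaxed controls?*, Discrete Contin. Dyn. Syst., 35 (2015), 4573–4592. Statements and numbering are cited from the authors' manuscript.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), 171–176.

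[16] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[17] J. Warga, *Normal control problems have no minimizing strictly original solutions*, Bull. Amer. Math. Soc., 77 (1971), 625–628.

[18] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[19] J. Warga, *Controllability, extremality, and abnormality in nonsmooth optimal control*, J. Optim. Theory Appl., 41 (1983), 239–260.
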